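# Sharp Schedule Conditions for the Armijo–Newton Smoothing Method on Strongly Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Xu takes one Newton step with Armijo line search on the exponential penalty function and then reduces the smoothing parameter. We determine exactly which prescribed nonincreasing schedules $\mu_k\to0$ make it converge on all minimax problems with strongly convex components, from all starting points. For twice continuously differentiable components, the necessary and sufficient condition is $\sum\mu_k^{3/2}\ln(1/\mu_k)=\infty$. For real analytic components, and also for quadratic ones, it is $\sum\mu_k\ln(1/\mu_k)=\infty$. In particular, every geometric schedule fails on some problem, contrary to the published convergence theorem. With the line search parameters and reduction factor of Xu's experiments, failure occurs arbitrarily near a nondegenerate solution when $\mu_0$ is small.

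**Keywords:** minimax, smoothing method, Newton's method, global convergence, jamming

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)=\max_{i=1,\dots,m}f_i(x), \tag{1}$$

with components $f_i:\mathbb R^n\to\mathbb R$ of class $C^2$. A standard way to remove the kinks of $f$, going back to Kort and Bertsekas [9], is to replace it by

$$f(x,\mu)=\mu\ln\sum_{i=1}^m\exp\left(\frac{f_i(x)}{\mu}\right),\qquad \mu>0. \tag{2}$$

The main design question is how fast $\mu$ may be driven to zero.

Xu [16] proposed taking a single Armijo–Newton step for each value $\mu_k=\beta^k\mu_0$. He stated that this converges whenever the $f_i$ are strongly convex [16, Theorem 3.2], and left the local behavior open. His argument needs a bound on $\nabla_x^2f(x,\mu)$ that is uniform in $\mu$, and no such bound holds at a kink. Other methods secure convergence by reducing $\mu$ only after a test is passed [4, 12], or by applying a safeguarded Newton method to a primal–dual system [7]. Their analyses do not say which schedules work for the original iteration.

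We answer this question for all Armijo parameters and all nonincreasing schedules tending to zero. The iteration converges on every problem with strongly convex $C^2$ components, from every starting point, if and only if

$$\sum_k\mu_k^{3/2}\ln(1/\mu_k)=\infty. \tag{3}$$

If the components are also required to be real analytic, or quadratic, the exact condition is

$$\sum_k\mu_k\ln(1/\mu_k)=\infty. \tag{4}$$

For $\mu_k=(k+1)^{-p}$ with $p>0$, these conditions read $p\le2/3$ and $p\le1$. Steepest descent needs only $\sum\mu_k=\infty$. Thus the Hessian gains one logarithmic factor over that condition on analytic problems. On $C^2$ problems it can do harm: the schedule $1/(k+1)$ always works for steepest descent, but not for Newton's method.

Jamming of line search methods at a kink is classical; see Wolfe [15] and Asl and Overton [1]. Mascarenhas [11] and Jarre and Toint [8] give failures of Newton's method on a single smooth function. As in those papers, our $C^2$ example prescribes the iterates first and interpolates afterwards. Here, however, each $f(\cdot,\mu)$ is strongly convex, so Newton's method converges for every fixed $\mu$. Our sufficiency proofs use an exponential bound of the kind found in Bach [3] and the curve selection argument of Kurdyka [10]. The difference between (3) and (4) rests on the phenomenon discovered by Whitney [14]: a function of limited smoothness can vary along a curve of critical points.

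Section 2 gives the estimate for one step. Section 3 states the algorithm and the main theorem, and proves sufficiency. Section 4 contains the counterexamples, and Section 5 some remarks.

## 2. The smoothing function

A point $x$ is *stationary* for (1) if $0$ is a convex combination of the gradients $\nabla f_i(x)$ with $f_i(x)=f(x)$. For convex components this means that $x$ is a minimizer. Define the following functions of $(x,\mu)$:

$$\lambda_i=\frac{e^{f_i(x)/\mu}}{\sum_je^{f_j(x)/\mu}},\qquad g=\sum_i\lambda_i\nabla f_i(x),\qquad V=\sum_i\lambda_i(\nabla f_i(x)-g)(\nabla f_i(x)-g)^T.$$

**Proposition 2.1** (see [16]). *We have $f(x)\le f(x,\mu)\le f(x)+\mu\ln m$ and $0\le f'_\mu(x,\mu)\le\ln m$. Moreover,*

$$\nabla_xf(x,\mu)=g,\qquad \nabla_x^2f(x,\mu)=\sum_i\lambda_i\nabla^2f_i(x)+\frac1\mu V. \tag{5}$$

If two components with different gradients attain the maximum at $x$, both have weight at least $1/m$, and the Hessian grows like $1/\mu$. So the uniform Hessian bound assumed in [16] excludes all kinks from the level set. We use the following estimate in its place.

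**Lemma 2.1.** *Let $B\succeq c_1I$ be symmetric with $c_1>0$, and put $d=-(B+V/\mu)^{-1}g$ and $\delta=(-g^Td)^{1/2}$. Suppose that $\|\nabla f_i(x)\|\le K$, and that $\|\nabla^2f_i\|\le L$ on the segment $[x,x+d]$, for all $i$. With $M=2K\delta/(\sqrt{c_1}\,\mu)$, we have for $0\le t\le1$*

$$f(x+td,\mu)\le f(x,\mu)-t\delta^2+\frac{t^2\delta^2}{2}\left(e^{tM}+\frac L{c_1}\right). \tag{6}$$

**Proof:** Let $X_i=(\nabla f_i(x)-g)^Td/\mu$. Since $\delta^2=d^TBd+d^TVd/\mu$, we have $c_1\|d\|^2\le\delta^2$ and

$$\sum_i\lambda_iX_i=0,\qquad \mu\sum_i\lambda_iX_i^2\le\delta^2,\qquad |X_i|\le M.$$

Taylor's formula for each $f_i$ gives

$$f(x+td,\mu)\le f(x,\mu)-t\delta^2+\mu\ln\sum_i\lambda_ie^{tX_i}+\frac L2t^2\|d\|^2.$$

Now apply $e^y\le1+y+\frac12y^2e^{|y|}$ and $\ln(1+y)\le y$. □

## 3. The algorithm and its convergence

A *schedule* is a nonincreasing sequence of positive numbers tending to zero.

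**The Algorithm**

**Step 0.** Fix $x^0$, a schedule $\{\mu_k\}$ and $\rho,\sigma\in(0,1)$. Set $k=0$.

**Step 1.** Evaluate $\lambda_i$, $g^k=g$ and $V_k=V$ at $(x^k,\mu_k)$. With $B_k=\sum_i\lambda_i\nabla^2f_i(x^k)$, solve

$$(B_k+V_k/\mu_k)d^k=-g^k,$$

and put $\delta_k=(-(g^k)^Td^k)^{1/2}$.

**Step 2.** Let $t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x^k+td^k,\mu_k)\le f(x^k,\mu_k)-\sigma t\delta_k^2. \tag{7}$$

**Step 3.** Set $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and go to Step 1.

For $\mu_k=\beta^k\mu_0$ this is the method of [16] without a stopping test. Starting the search at $t=\rho$ would change none of our results.

The sufficiency proof does not need convexity, and it allows $B_k$ to be replaced by other symmetric matrices. We assume only the following.

**Assumption (A):** The $f_i$ are of class $C^2$, and $f$ is coercive.

**Assumption (B):** There are $c_1,c_2>0$ with $c_1I\preceq B_k\preceq c_2I$ for all $k$.

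By Lemma 2.1 the line search terminates. By (7) and Proposition 2.1, the values $F_k=f(x^k,\mu_k)$ are nonincreasing. Hence the iterates stay in the compact set $\mathcal C=\{x\mid f(x)\le F_0\}$, and $F_k$ has a finite limit $\bar F$. For strongly convex $C^2$ components the same argument applies to the matrices of Step 1, and both assumptions hold.

**Lemma 3.1.** *Assume* (A) *and* (B), *and suppose that $\|g^k\|\ge g_0>0$ for all large $k$. Then there is $c>0$ such that, for all large $k$,*

$$\delta_k\ge c\sqrt{\mu_k},\qquad F_k-F_{k+1}\ge c\,\delta_k\,\mu_k\ln(1/\mu_k). \tag{8}$$

**Proof:** Let $K$ bound the gradients of the $f_i$ on $\mathcal C$. Since $\|d^k\|\le K/c_1$, one constant $L$ serves in Lemma 2.1 for all $k$. The first inequality follows from $\delta_k^2\ge g_0^2/(c_2+K^2/\mu_k)$.

Consequently the number $M$ of Lemma 2.1 is at least a constant times $\mu_k^{-1/2}$. Put $\bar t=(\ln M)/(2M)$. Then $\bar t(e^{\bar tM}+L/c_1)\to0$, so by (6) every $t\le\bar t$ satisfies (7) when $k$ is large. Thus $t_k\ge\rho\bar t$, and

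$$F_k-F_{k+1}\ge\sigma\rho\bar t\delta_k^2=\frac{\sigma\rho\sqrt{c_1}}{4K}\,\delta_k\mu_k\ln M.\qquad\square$$

**Theorem 3.1.** *Assume* (A) *and* (B). *Suppose that either* (3) *holds, or the $f_i$ are real analytic and* (4) *holds. Then some limit point of $\{x^k\}$ is stationary. If the $f_i$ are strongly convex, then $\{x^k\}$ converges to the solution of* (1).

**Proof:** We show that $\liminf\|g^k\|=0$. Suppose instead that $\|g^k\|\ge g_0>0$ for all large $k$. By (8), $F_k-F_{k+1}\ge c^2\mu_k^{3/2}\ln(1/\mu_k)$, which contradicts (3).

Now let the $f_i$ be analytic. We use the o-minimal structure $\mathbb R_{\rm an,exp}$, in which the exponential function and the restrictions of analytic functions to compact cubes are definable. We need three facts about it [5]:

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of nonempty sets has a definable selection.
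- A definable function on $(0,w_0)$ is $C^1$ and monotone after $w_0$ is decreased.

On the definable set $Z=\{(x,\mu)\in\mathcal C\times(0,\mu_0]\mid\|g\|\ge g_0\}$, put

$$\hat\delta(x,\mu)=\left(g^T(I+V/\mu)^{-1}g\right)^{1/2}.$$

For some $c'>0$ we have $\hat\delta\ge c'\sqrt\mu$ on $Z$ and $\delta_k\ge c'\hat\delta(x^k,\mu_k)$. Let

$$\psi(w)=\inf\{\hat\delta(x,\mu)\mid(x,\mu)\in Z,\ f(x,\mu)=\bar F+w\}.$$

The set on the right is nonempty for $w=F_k-\bar F$ with $k$ large. These numbers are positive by (8) and tend to zero, so the set is nonempty for all small $w>0$. Choose a definable curve $(x(w),\mu(w))\in Z$ with

$$f(x(w),\mu(w))=\bar F+w,\qquad \hat\delta(x(w),\mu(w))\le\psi(w)+w.$$

Near $w=0$, the coordinates of $x$ and the functions $\sqrt\mu$ and $\sqrt{\lambda_i}$ along the curve are bounded, monotone and $C^1$. Therefore

$$\Lambda(w)=\|x'\|+|(\sqrt\mu)'|+\sum_i|(\sqrt{\lambda_i})'|$$

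is integrable near zero.

Differentiating the identity $f_i(x)=\bar F+w+\mu\ln\lambda_i$ gives

$$\nabla f_i^Tx'=1+\mu'\ln\lambda_i+\mu\lambda_i'/\lambda_i.$$

The variance of these numbers under the weights $\lambda_i$ is $x'^TVx'$. Since $\lambda_i\ln^2\lambda_i\le1$,

$$\frac{x'^TVx'}{\mu}\le8m\left((\sqrt\mu)'\right)^2+8\mu\sum_i\left((\sqrt{\lambda_i})'\right)^2.$$

The Cauchy–Schwarz inequality now yields a constant $C$ with

$$1=g^Tx'+f'_\mu\,\mu'\le\hat\delta\left(\|x'\|^2+\frac{x'^TVx'}\mu\right)^{1/2}+2\sqrt\mu\,|(\sqrt\mu)'|\ln m\le C\hat\delta\Lambda.$$

So $1/(\psi(w)+w)$ is integrable near zero. Since $1/w$ is not, the definable set $\{w\mid\psi(w)<w\}$ contains no interval $(0,\epsilon)$. Hence $\psi(w)\ge w$ near zero, and $1/\psi$ is integrable there.

If $\psi$ is nondecreasing near zero, put $\tilde\psi=\psi$. Otherwise let $\tilde\psi$ be a positive constant lower bound for $\psi$ near zero. By (8), for large $k$,

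$$cc'\mu_k\ln(1/\mu_k)\le\frac{F_k-F_{k+1}}{\tilde\psi(F_k-\bar F)}\le\int_{F_{k+1}-\bar F}^{F_k-\bar F}\frac{dw}{\tilde\psi(w)}.$$

This contradicts (4).

In both cases there is thus a subsequence along which $g^k\to0$, $x^k\to\bar x$ and the weights converge. The weights of components that are inactive at $\bar x$ tend to zero, so $\bar x$ is stationary. Also $\bar F=f(\bar x)$. In the strongly convex case $\bar x$ is the unique minimizer, and $f(x^k)\le F_k\to f(\bar x)$ implies $x^k\to\bar x$. □

From now on $B_k$ is the matrix of Step 1, so $d^k$ is the exact Newton direction.

**Definition 3.1.** A schedule is *safe* for a class of problems if the iterates converge to the solution for every problem in the class and every $x^0$.

**Theorem 3.2.** *Fix any $\rho,\sigma\in(0,1)$.*

(a) *A schedule is safe for the problems with strongly convex real analytic components if and only if* (4) *holds. If* (4) *fails, there are two strongly convex quadratics on $\mathbb R^2$ and a starting point for which the iterates converge to a nonstationary point.*

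(b) *A schedule is safe for the problems with strongly convex $C^2$ components if and only if* (3) *holds. If* (3) *fails, there are four such components on $\mathbb R^{n_0}$ and a starting point for which the iterates converge to a nonstationary point. Here $n_0$ is an absolute constant.*

**Proof:** Sufficiency is Theorem 3.1. Necessity is proved in Examples 2 and 3 below. □

For comparison, suppose $d^k=-g^k$. By (5), the Armijo step is then at least a constant times $\mu_k$, so $F_k-F_{k+1}\ge c\mu_k\|g^k\|^2$. Hence $\sum\mu_k=\infty$ suffices for steepest descent on the class in (b).

## 4. Counterexamples

We use two observations throughout.

First, multiplying all $f_i$ and all $\mu_k$ by the same positive constant does not change the iterates. We may therefore divide the schedule by a large constant.

Second, by convexity the numbers $t\ge0$ that satisfy (7) form an interval. A power $t$ of $\rho$ is therefore the Armijo step if $t$ satisfies (7) and $t/\rho$ does not.

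### Example 1 (Failure near a nondegenerate solution)

Take $\rho=0.8$, $\sigma=0.1$ and $\mu_k=2^{-k}\mu_0$, as in the experiments of [16]. For $x=(v,z)\in\mathbb R^2$, let

$$f_\pm(x)=\tfrac12\left((v\pm1)^2+z^2\right).$$

This is the problem of the smallest circle enclosing two points. At the solution $x=0$ the gradients are affinely independent and both multipliers equal $1/2$.

**Proposition 4.1.** *There is $\epsilon>0$ such that, if $0<|v^0|,|z^0|<\epsilon$ and $\mu_0\le|v^0|^2$, the iterates converge to a point $(0,\bar z)$ with $|\bar z|\ge(1-10|v^0|)|z^0|>0$.*

**Proof:** The Newton direction is

$$d=-\left(\frac{v+\tanh(v/\mu)}{1+\mu^{-1}\operatorname{sech}^2(v/\mu)},\ z\right).$$

Put $a=|v|$. As $\|x\|$, $\mu$ and $\mu\ln(1/\mu)/a$ tend to zero, we have $d=(-\operatorname{sgn}v,0)+o(1)$ and $\delta=1+o(1)$. For $a\le t\le3a$, the left side of (7) minus the right side is then $1.1t-2a+o(a)$. The Armijo step therefore has $a/t\in[0.55,0.6875]$, up to $o(1)$. So while these three quantities are small enough,

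$$0.54\le a_k/t_k\le0.69,\qquad 0.31\le a_{k+1}/t_k\le0.46. \tag{9}$$

If (9) holds at $k$ and $k+1$, then $t_{k+1}/t_k$ is a power of $0.8$ lying in $[0.44,0.86]$. Hence

$$0.512\le t_{k+1}/t_k\le0.8.$$

Suppose that (9) holds at all indices before $k$. Then $\frac12(0.512)^ka_0\le a_k\le a_0$ and $|z^k|\le|z^0|$. Therefore

$$\frac{\mu_k\ln(1/\mu_k)}{a_k}\le2\,(1.024)^{-k}\sqrt{\mu_0}\,\left(k+\ln(1/\mu_0)\right).$$

This is small, uniformly in $k$, when $\epsilon$ is small. By induction (9) holds for all $k$.

It follows that $a_k\to0$ and $\sum t_k\le5t_0\le10a_0$. Since $z^{k+1}=(1-t_k)z^k$, the assertion follows. □

For general schedules we prescribe the step sizes and find the starting point by shooting.

**Lemma 4.1.** *Let $I_0,I_1,\dots$ be nondegenerate compact intervals, and let $s_0\in I_0$ be a parameter. Suppose that, on the set of parameters with $s_j\in I_j$ for all $j\le k$, the number $s_{k+1}$ is defined and continuous. Suppose also that, on this set, $s_{k+1}\le\min I_{k+1}$ when $s_k$ is one endpoint of $I_k$, and $s_{k+1}\ge\max I_{k+1}$ when $s_k$ is the other. Then some parameter gives $s_k\in I_k$ for all $k$.*

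**Proof:** Let $J_0=I_0$, and suppose that $s_k$ maps the compact interval $J_k$ onto $I_k$. Then $s_{k+1}(J_k)\supseteq I_{k+1}$, so $s_{k+1}$ maps some compact interval $J_{k+1}\subseteq J_k$ exactly onto $I_{k+1}$. Take a point of $\bigcap_kJ_k$. □

### Example 2 (Necessity of (4))

Suppose that (4) fails, and put $a_k=\frac12\mu_k\ln(1/\mu_k)$. After scaling, we may assume that $\mu_0$ and $\sum a_k$ are as small as we wish. In this example $o(1)$ denotes quantities that tend to zero with these two numbers, uniformly in $k$.

The iterates will cross a kink at every step and land at distance about $a_k$ from it. At that distance the lower component has negligible weight in the gradient, but contributes a term of order one to the Hessian.

Set

$$c=\tfrac34(1-\rho),\quad \epsilon=\tfrac18(1-\rho)^2,\quad \kappa=\frac{2c}{1-\sigma},\quad \gamma=1-\kappa,\quad h=\gamma^2+\frac{\kappa\rho\epsilon}4,$$

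and define the strongly convex quadratics

$$f_\pm(v,z)=z\pm v+\tfrac12\left(hv^2\pm2\gamma vz+z^2\right).$$

*The step sizes.* Let $b_k=a_{k+1}/a_k\in(0,1]$, and put

$$\xi_k=b_k-c(1+b_k)\in[-c,1-2c],\qquad U_k=\xi_k+1-\rho-\epsilon.$$

Then $\epsilon\le U_k\le1$ and $\rho U_k-\xi_k=(1-\rho)(\rho-\xi_k)-\rho\epsilon\ge\epsilon$. Let $t_k$ be the power of $\rho$ for which

$$\tau_k=\frac{(1-\sigma)t_k}{2a_k}\in(\rho U_k,U_k].$$

Thus

$$\rho\epsilon\le\tau_k\le1,\qquad \xi_k+\epsilon\le\tau_k\le\xi_k+1-\rho-\epsilon. \tag{10}$$

*The starting point.* Run Newton's method with these step sizes from $x^0=(v^0,0)$, and define

$$s_k=(-1)^k\,\frac{f_+(x^k)-f_-(x^k)}{\mu_k}-\ln\frac4{\mu_k},\qquad w(s)=\frac{\kappa}{h-\gamma^2+e^{-s}}.$$

Fix $T$ so that $w(T)\ge3/(\rho\epsilon)$ and $w(-T)\le(1-\sigma)/4$.

Suppose that $|s_k|\le T$ and $z^k=o(1)$. By the symmetry $v\mapsto-v$ we may take $k$ even. Since $f_+-f_-=2v(1+\gamma z)$, we have $v^k=(1+o(1))a_k$. The ratio of the weights is $\lambda_-/\lambda_+=\mu_ke^{-s_k}/4$. So (5) gives

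$$g^k=\begin{pmatrix}1\\1\end{pmatrix}+o(1),\qquad \nabla_x^2f(x^k,\mu_k)=\begin{pmatrix}h+e^{-s_k}&\gamma\\ \gamma&1\end{pmatrix}+o(1).$$

Writing $w_k=w(s_k)$, we obtain

$$d^k=(-w_k,\,-1+\gamma w_k)+o(1),\qquad \delta_k^2=1+\kappa w_k+o(1).$$

These directions are bounded, and $\sum t_k=o(1)$. By induction, $z^{k+1}=o(1)$ as long as $|s_j|\le T$ for all $j\le k$.

If $s_k=T$, then $t_kw_k\ge6a_k$. Hence $v^{k+1}\le-4a_{k+1}$ and $s_{k+1}>T$. If $s_k=-T$, then $t_kw_k\le a_k/2$. Hence $v^{k+1}>0$ and $s_{k+1}<-T$. By Lemma 4.1, some $v^0$ gives $|s_k|\le T$ for all $k$. Along this sequence,

$$t_kw_k=(1+b_k+o(1))a_k.$$

*The line search.* For $0\le t\le t_k/\rho$, since $\mu_k=o(a_k)$, the left side of (7) minus the right side equals

$$2\max\{tw_k-a_k,0\}-(1-\sigma)t(1+\kappa w_k)+o(a_k).$$

At $t=t_k$ this is $2a_k(\xi_k-\tau_k+o(1))$, which is negative by (10). At $t=t_k/\rho$ it is $2\rho^{-1}a_k(\xi_k+1-\rho-\tau_k+o(1))$, which is positive.

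So the $t_k$ are the Armijo steps. The iterates converge to a point $(0,\bar z)$ with $\bar z=o(1)$. There $\partial f_\pm/\partial z=1+\bar z>0$, so the limit is not stationary. This proves Theorem 3.2(a). □

The last example needs two classical results.

*Assouad's theorem* [2] gives an integer $N_0$ and a map $\Gamma:\mathbb R\to\mathbb R^{N_0}$ with $\Gamma(0)=0$ and $\|\Gamma(\theta)-\Gamma(\theta')\|\asymp|\theta-\theta'|^{1/2}$. Here $\asymp$ and $\gtrsim$ denote comparison up to positive constant factors.

*Whitney's extension theorem* [13] (see also [6]) is used in the following form. Let $X\subset\mathbb R^n$ be compact, and let a polynomial $T_x$ of degree at most two be given for each $x\in X$. Suppose that, for $|\alpha|\le2$, the numbers $|\partial^\alpha T_x(x)|$ and the quotients

$$|\partial^\alpha(T_x-T_{x'})(x)|\,/\,\|x-x'\|^{2-|\alpha|},\qquad x\ne x', \tag{11}$$

are at most $M$, and that the quotients tend to zero uniformly as $\|x-x'\|\to0$. Then some function in $C^2(\mathbb R^n)$ has Taylor polynomial $T_x$ at each $x\in X$, and its derivatives of order at most two are bounded by $C_nM$. The constant $C_n$ depends only on $n$.

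**Lemma 4.2.** *Let $R:[1,\infty)\to(0,\infty)$ be square integrable, with $R(\varphi)\asymp R(\varphi')$ whenever $|\varphi-\varphi'|\le1$. There is a smooth curve $Y:[1,\infty)\to\mathbb R^{N_0+2}$ tending to zero, with $\|Y'\|\asymp R$ and $\|Y''\|=O(R)$, such that for $\varphi<\varphi'$*

$$\|Y(\varphi')-Y(\varphi)\|\gtrsim\begin{cases}R(\varphi)(\varphi'-\varphi),&\varphi'-\varphi\le1,\\[2pt] \left(\int_\varphi^{\varphi'}R^2\right)^{1/2},&\varphi'-\varphi\ge1.\end{cases} \tag{12}$$

**Proof:** Put $\theta(\varphi)=\int_\varphi^\infty R^2$. Let $\chi$ be a smooth probability density supported in $[0,\epsilon]$, where $\epsilon\le1$, and write $\tilde h(\varphi)=\int h(\varphi+\xi)\chi(\xi)\,d\xi$. Define

$$Y=\left(\widetilde{\Gamma\circ\theta},\ \tilde R\cos\varphi,\ \tilde R\sin\varphi\right).$$

The oscillation of $\Gamma\circ\theta$ on $[\varphi,\varphi+\epsilon]$ is at most $C\sqrt\epsilon\,R(\varphi)$, with $C$ independent of $\epsilon$. Also $\tilde R\asymp R$. Differentiating the kernel shows that $Y'$ and $Y''$ are $O(R)$ for fixed $\epsilon$. The last two coordinates give $\|Y'\|\ge\tilde R$ and the first case of (12).

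In the second case,

$$\|\Gamma(\theta(\varphi'))-\Gamma(\theta(\varphi))\|\asymp\left(\int_\varphi^{\varphi'}R^2\right)^{1/2}\gtrsim R(\varphi)+R(\varphi').$$

For small $\epsilon$, the averaging changes this distance by at most one half of its value. Finally, $Y\to0$ because $\theta\to0$ and $R\to0$. □

### Example 3 (Necessity of (3))

Suppose that (3) fails. Write $x=(y,v,z)\in\mathbb R^{N_0+2}\times\mathbb R\times\mathbb R$ and $q(x)=z+\frac12\|x\|^2$. The components will be

$$f_1=q+S,\qquad f_2=2q-P+S,\qquad f_{3,4}=q\pm v-W+S, \tag{13}$$

where $P$, $W$ and $S$ have small $C^2$ norms.

The idea is as follows. Near the kink $f_1=f_2$, the large part of the Hessian is almost aligned with the gradient. The Newton direction then has length only about $\sqrt\mu$, and runs along the kink. The function $S$ tilts it alternately toward the two walls $v=\pm W$, which cut the step size to about $\sqrt\mu\ln(1/\mu)$. The decrease is then about $\mu^{3/2}\ln(1/\mu)$. Occasional longer steps use the curvature of $q$ to keep the iterates near the kink.

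**Step 1 (Scales).** Call a positive sequence *regular* if the ratio of consecutive terms is $1+O(1/k)$. Its terms of indices $j\asymp k$ are then comparable. Define $\nu_k$ by

$$\nu_k^{3/2}=2k^{-5/4}\sum_{i=1}^ki^{1/4}\mu_i^{3/2}.$$

Since $\{\mu_k\}$ is nonincreasing, $\nu_k\ge\mu_k$ and $\{\nu_k\}$ is regular. The sequence $k^{5/6}\nu_k$ is nondecreasing.

Failure of (3) gives $\mu_i^{3/2}=O(1/i)$. Hence $\nu_k=O(k^{-2/3})$ and $\sum\mu_i^{3/2}\ln i<\infty$. Exchanging the order of summation gives $\sum\nu_k^{3/2}\ln k<\infty$.

Choose a nondecreasing sequence $1\le A_k\to\infty$, $k\ge3$, such that $A_k/(\ln k)^{1/5}$ is nonincreasing and

$$\sum_kA_k^5\nu_k^{3/2}\ln k<\infty. \tag{14}$$

To obtain it, take any nondecreasing $1\le A_k'\to\infty$ satisfying (14), put $A_3=1$, and let $A_{k+1}$ be the smaller of $A'_{k+1}$ and $A_k(\ln(k+1)/\ln k)^{1/5}$.

Define the regular sequences

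$$\hat t_k=\sqrt{\nu_k}\ln k,\quad a_k=\nu_k\ln k,\quad W_k=A_ka_k,\quad \eta_k=A_k^2\sqrt{\nu_k},\quad R_k=A_k\eta_k.$$

**Step 2 (Step sizes and the curve).** Fix a power $t^*$ of $\rho$ with $t^*\le(1-\sigma)/20$, and fix $k_1$ with $\hat t_k\le t^*$ for $k\ge k_1$. Starting from $b_{k_1}=1$, define $t_k$ and $b_k\in[0,1]$ as follows.

- If $b_k\ge\frac12$, the step is *short*: $t_k$ is the largest power of $\rho$ not exceeding $\hat t_k$, and $b_{k+1}=b_k-10t_k$.
- If $b_k<\frac12$, the step is *long*: $t_k=t^*$ and $b_{k+1}=1$.

Put $r_k=t_k\eta_k$. Since $t_k\ge\rho\hat t_k$, we have

$$1/k=o(\nu_k),\quad \eta_k^2=o(a_k),\quad a_k=o(W_k),\quad W_k=o(r_k),\quad r_k\le\eta_k=o(R_k). \tag{15}$$

Each long step follows a run of short steps whose sizes sum to a number in $[\frac1{20},\frac1{10}]$. For a long step with large index $k$, this run lies in $[k/2,k]$, because $k\hat t_k\to\infty$. So in sums against a regular sequence, $t_k$ may be replaced by $\hat t_k$ at the cost of a constant factor. In particular,

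$$\sum_kR_k^2\,\frac{t_k}{A_k}<\infty,\qquad \Phi_k:=1+\sum_{k_1\le i<k}\frac{t_i}{A_i}\asymp\frac{k\hat t_k}{A_k}. \tag{16}$$

The first statement follows from (14). For the second, regularity gives the lower bound, and the upper bound holds because $k^{5/12}\hat t_k/A_k$ is nondecreasing.

The same monotonicity gives $\Phi_k/\Phi_j\gtrsim(k/j)^{7/12}$ for $k\ge j$. Define $R(\varphi)=R_k$ on $[\Phi_k,\Phi_{k+1})$. It follows that $R(\varphi)\asymp R_k$ whenever $\varphi\asymp\Phi_k$. By (16), $R$ is square integrable. Let $Y$ be the curve of Lemma 4.2.

In Steps 3–5, $k_0$ is a large index, and $\{\mu_k\}_{k\ge k_0}$ denotes *any* nonincreasing sequence with $0<\mu_k\le\nu_k$. All implied constants, and all rates in $o(\cdot)$ as $k\to\infty$, depend only on the data fixed in Steps 1 and 2. One choice of $k_0$ therefore serves for all such sequences. Note that $\mu_k\ln(1/\mu_k)\le a_k$.

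**Step 3 (The iterates).** Put

$$\lambda(s)=\frac{1}{1+e^{-s}},\qquad N(s)=\frac{1+\lambda(s)}{\lambda(s)(1-\lambda(s))}=e^{-s}+3+2e^s,$$

$$I_k=\{s\le b_k\mid t_k\mu_kN(s)\le2a_k\}.$$

The function $N$ is convex and is less than $10$ on $[0,1]$. So $I_k$ is a compact interval with right endpoint $b_k$. Its left endpoint is negative and satisfies $t_k\mu_kN(s)=2a_k$. Since $2a_k\le t_k$, we have $e^{-s}\le1/\mu_k$ on $I_k$, and hence

$$|\mu_ks|\le a_k\qquad\text{for } s\in I_k. \tag{17}$$

We construct points $x^k=(y^k,v^k,z^k)$ and numbers $\varphi_k$ and $P_k$, using the notation

$$y^k=Y(\varphi_k),\qquad v^k=(-1)^k\rho W_k,\qquad G_k=(-Y'(\varphi_k)/A_k,\,0,\,0),$$

$$u_k=q(x^k)-P_k,\quad s_k=u_k/\mu_k,\quad \lambda_k=\lambda(s_k),\quad D_k=t_k\mu_kN(s_k),\quad \Delta_k=x^{k+1}-x^k.$$

Start from $\varphi_{k_0}=\Phi_{k_0}$ and $P_{k_0}=0$. The shooting parameter is $s_{k_0}\in I_{k_0}$, which determines $z^{k_0}$ near zero. The recursion is

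$$\varphi_{k+1}=\varphi_k+\frac{t_k}{A_k(1+\lambda_k)},\qquad (\nabla q(x^k)-G_k)^T\Delta_k=-D_k,\qquad P_{k+1}=P_k+G_k^T\Delta_k. \tag{18}$$

The middle equation determines $z^{k+1}$, whose coefficient is $1+z^k$. Since $q$ is quadratic,

$$u_{k+1}=u_k-D_k+\tfrac12\|\Delta_k\|^2. \tag{19}$$

Suppose that $s_j\in I_j$ for $k_0\le j\le k$ and that $|z^k|\le\frac12$. We have $\Phi_k/2\le\varphi_k\le\Phi_k$, so $\|G_k\|\asymp\eta_k$ and $y^k=o(1)$. By (15), both $v^{k+1}-v^k$ and $D_k$ are $o(r_k)$. By the middle equation of (18), so is $z^{k+1}-z^k$. Taylor's formula for $Y$ now gives

$$\Delta_k=-\frac{t_kG_k}{1+\lambda_k}+o(r_k),\qquad \|\Delta_k\|\asymp r_k. \tag{20}$$

The condition on $z^k$ propagates. Indeed, by (16) the total variation of $P_k$ is $O(\sum_{i\ge k_0}t_i\eta_i^2)$, which is small when $k_0$ is large. If $s_{k+1}\in I_{k+1}$, then $q(x^{k+1})=P_{k+1}+u_{k+1}$ is small, and so are $y^{k+1}$ and $v^{k+1}$. Thus $z^{k+1}+\frac12(z^{k+1})^2$ is small. Since $|z^{k+1}|\le1$ by (20), it follows that $|z^{k+1}|\le\frac12$.

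We check the endpoints of $I_k$ by means of (19).

- At the left endpoint, $u_{k+1}\le-2a_k+O(\eta_k^2)\le-a_{k+1}$. So $s_{k+1}\le\min I_{k+1}$ by (17).
- If $s_k=b_k$ and the step is short, then $u_{k+1}\ge\mu_k(b_k-10t_k)\ge\mu_{k+1}b_{k+1}$.
- If $s_k=b_k$ and the step is long, then $\|\Delta_k\|^2\gtrsim A_k^4\nu_k$ and $D_k\le10\nu_k$. So $u_{k+1}\ge\mu_{k+1}=\mu_{k+1}b_{k+1}$.

Lemma 4.1 gives a sequence with $s_k\in I_k$ for all $k\ge k_0$, which we now fix. Since $P_k$ converges and $u_k\to0$, the points $x^k$ converge to some $\bar x=(0,0,\bar z)$ with $|\bar z|\le\frac12$.

**Step 4 (The functions).** Consider values $h_k$, gradients $p_k$ and symmetric matrices $E_k$ such that, for some $\epsilon_k\downarrow0$,

$$|h_{k+1}-h_k-p_k^T\Delta_k|\le\epsilon_kr_k^2,\quad \|p_{k+1}-p_k\|\le\epsilon_kr_k,\quad \|p_k\|\le\epsilon_kR_k,\quad \|E_k\|\le\epsilon_k. \tag{21}$$

These define a quadratic polynomial at each $x^k$. We claim that for $j<k$ the quotients (11) at $x^j$ and $x^k$ are $O(\epsilon_j)$. Note that $r_i\asymp R(\varphi_i)(\varphi_{i+1}-\varphi_i)$. The sums below run over $j\le i<k$.

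If $\varphi_k-\varphi_j\le1$, then (12) gives $\ell:=\sum r_i=O(\|x^k-x^j\|)$. Summing (21) gives $\|p_k-p_j\|\le\epsilon_j\ell$ and

$$|h_k-h_j-p_j^T(x^k-x^j)|=O(\epsilon_j\ell^2).$$

If $\varphi_k-\varphi_j\ge1$, then (12) gives

$$\|x^k-x^j\|^2\gtrsim\sum r_iR_i\gtrsim R_j^2+R_k^2.$$

In this case (21) gives $|h_k-h_j|=O(\epsilon_j\sum r_iR_i)$ and $\|p_j\|+\|p_k\|\le\epsilon_j(R_j+R_k)$.

In both cases the matrices contribute $O(\epsilon_j)$ to the quotients, so the claim follows. Letting $k\to\infty$ extends it to $\bar x$, with data $(\lim h_k,0,0)$. By (12), every $x^j$ is isolated in $X=\{x^k\}\cup\{\bar x\}$. Thus the quotients tend to zero with the distance, and Whitney's theorem applies.

The data $(P_k,G_k,0)$ satisfy (21) by (18) and (15), because $\|G_{k+1}-G_k\|=O(r_k/A_k+\eta_k/k)=o(r_k)$. The data $(W_k,0,0)$ satisfy (21) because $W_{k+1}-W_k=O(W_k/k)=o(r_k^2)$. Let $P$ and $W$ be their extensions.

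To define $S$, first consider (13) with $S=0$. At $x^k$ we have $f_2-f_1=u_k$ and $f_{3,4}-f_1\le-(1-\rho)W_k$. Since $W_k\ge A_k\mu_k\ln(1/\mu_k)$, the weights of $f_3$ and $f_4$ are at most $\mu_k^3$. With $e_k=\nabla q(x^k)-G_k$, formula (5) shows that the gradient and Hessian at $(x^k,\mu_k)$ are

$$g^k=G_k+(1+\lambda_k)e_k+O(\mu_k^3),\qquad H_k=(1+\lambda_k)I+\frac{\lambda_k(1-\lambda_k)}{\mu_k}e_ke_k^T+O(\mu_k^2). \tag{22}$$

Put $d^k=\Delta_k/t_k$. By (18), $e_k^Td^k=-\mu_kN(s_k)$. The multiples of $e_k$ in $H_kd^k+g^k$ therefore cancel, and (20) gives

$$H_kd^k+g^k=(1+\lambda_k)d^k+G_k+o(\eta_k)=o(\|d^k\|).$$

So there are symmetric matrices $E_k=o(1)$ with $(H_k+E_k)d^k=-g^k$; a multiple of a reflection will do. Let $S$ be the extension of the data $(0,0,E_k)$. Adding $S$ to every component adds it to $f(\cdot,\mu)$. Hence $d^k$ is exactly the Newton direction for (13) at $(x^k,\mu_k)$.

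The $C^2$ norms of $P$, $W$ and $S$ tend to zero as $k_0\to\infty$. For large $k_0$, all four components are therefore strongly convex on the whole space. Their derivatives with respect to $z$ at $\bar x$ are at least $1+\bar z\ge\frac12$, so $\bar x$ is not stationary.

**Step 5 (The line search).** We first show that $t_k$ satisfies (7). Put

$$\zeta(u)=u+\mu_k\ln(1+e^{u/\mu_k}),\qquad Q_k=-G_k^T\Delta_k+(1+\lambda_k)D_k.$$

By (20), $Q_k\gtrsim t_k\eta_k^2\gtrsim\mu_k^{3/2}$. By (22), $t_k\delta_k^2=(1+o(1))Q_k$. For $j=k$ and $j=k+1$, the bound on $f_{3,4}-f_1$ gives

$$f(x^j,\mu_k)=P_j+\zeta(u_j)+O(\mu_k^4).$$

We have $\zeta'\le2$, $\zeta'(u_k)=1+\lambda_k$, and $\zeta''\le\lambda_k/\mu_k$ on $(-\infty,u_k]$. So (19) implies

$$\zeta(u_{k+1})-\zeta(u_k)\le-(1+\lambda_k)D_k+\frac{\lambda_kD_k^2}{2\mu_k}+\|\Delta_k\|^2.$$

Here $\lambda_kD_k/\mu_k=t_k(1+2e^{s_k})\le7t_k$, and $\|\Delta_k\|^2\le-2t_kG_k^T\Delta_k$ by (20). Therefore

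$$f(x^{k+1},\mu_k)-f(x^k,\mu_k)\le-(1-4t^*-o(1))Q_k\le-\sigma t_k\delta_k^2.$$

Next consider the trial point $x'=x^k+\Delta_k/\rho$. Its $v$ coordinate has absolute value

$$W_{k+1}+(1-\rho)W_k=(2-\rho+o(1))W_k.$$

Since $W$ and $S$ have zero gradient at $x^k$, both $W(x')-W_k$ and $S(x')$ are $O(r_k^2)=o(W_k)$. By convexity and (18),

$$q(x')-q(x^k)\ge(G_k^T\Delta_k-D_k)/\rho=o(W_k).$$

So one of $f_3(x')$ and $f_4(x')$ is at least $q(x^k)+(1-\rho-o(1))W_k$. On the other hand, $f(x^k,\mu_k)\le q(x^k)+(1+\ln4)\mu_k$. Thus $t_k/\rho$ violates (7), and $t_k$ is the Armijo step.

**Step 6 (The given schedule).** Let $\{\mu_k\}_{k\ge0}$ again denote the original schedule. Since $\{\nu_k\}$ is regular, there is a constant $C$ with $\mu_{k-k_0}/C\le\nu_k$ for all $k\ge k_0$. Apply Steps 3–5 to this shifted and scaled sequence, and multiply the components (13) by $C$.

With the original schedule and the starting point $x^{k_0}$, the algorithm generates $x^{k_0},x^{k_0+1},\dots$. This sequence converges to the nonstationary point $\bar x$, which proves Theorem 3.2(b) with $n_0=N_0+4$. □

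## 5. Concluding remarks

We have characterized the schedules for which one Armijo–Newton step per value of $\mu$ solves every minimax problem with strongly convex components, in the $C^2$ class and in the analytic class. No geometric schedule has this property, so Theorem 3.2 of [16] is false as stated. Theorem 3.1 above is a replacement that allows kinks.

Example 1 also bears on the question about local behavior raised in [16]. For $\beta=0.5$, $\rho=0.8$ and $\sigma=0.1$, every neighborhood of the pair consisting of its solution and $\mu=0$ contains an open set of initial pairs $(x^0,\mu_0)$ from which the method converges to a nonstationary point.

The starting points in Examples 2 and 3 are specially chosen, and we make no claim about the threshold for typical starting points. We also leave open the exact condition for $C^\infty$ components, and the corresponding conditions for exact line search.
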